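# The Price of Speed: Learning Copula Trees of Unknown Families

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much log-likelihood is lost when a copula tree is selected by Spearman's rho and its edges come from different, unknown, totally positive families. Under a mild condition that keeps the edges away from comonotonicity, we find the answer up to logarithmic factors. With $M$ samples, the worst-case loss per edge is $M^{-1/6}$ for Spearman's rho and $M^{-1/4}$ for Kendall's tau. We then give a polynomial-time rank procedure that loses only $1/M$ per edge, which is optimal even when the family is known. No smoothness, minimum edge strength or degree bound is assumed.

## 1 Introduction

A copula tree describes a high-dimensional density by univariate marginals and one bivariate copula per edge [Kirshner, 2007]. The best structure is a maximum spanning tree for the mutual information, that is, the negative copula entropy [Chow and Liu, 1968]. These weights are hard to estimate, so rank correlations are often used in their place: Spearman's $\rho_s$ by Elidan [2012], and Kendall's $\tau$ in vine selection [Dißmann et al., 2013].

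Tenzer and Elidan [2013] justified the shortcut within one family. They proved that the entropy is monotone in $\rho_s$ along any concordance-ordered family with totally positive (TP2) densities. They also observed that the guarantee does not extend between families, and that real data call for a mix. This suggests keeping their TP2 condition and dropping the families altogether. *How much likelihood does the Spearman tree then lose, and how much of that loss is unavoidable?*

In this work we answer both parts. First, we prove an inequality that compares entropies across families along a TP2 Markov chain. Second, we use it to determine the following worst-case rates for $n$ variables and $M$ samples. Each has matching upper and lower bounds, up to logarithms.

| Method | Log-likelihood lost | Samples for loss $\varepsilon$ per edge |
|---|---|---|
| Spearman tree | $nM^{-1/6}$ | $\varepsilon^{-6}$ |
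| Kendall tree | $nM^{-1/4}$ | $\varepsilon^{-4}$ |
| Best possible, attained in polynomial time | $nM^{-1}$ | $\varepsilon^{-1}$ |

Thus, for structure learning, not knowing the families costs only logarithms, while relying on $\rho_s$ can cost a sixth power.

The rate $n/M$ was known for finite alphabets [Daskalakis and Pan, 2021, Bhattacharyya et al., 2021] and for Gaussian trees [Wang et al., 2024, Gayen et al., 2024]. The closest nonparametric results need smooth densities and give slower rates [Liu et al., 2011], or need strong faithfulness [Gao et al., 2025]. To our knowledge, the rate $n/M$ has not been obtained for an infinite-dimensional class of edge copulas, and the exponents $1/6$ and $1/4$ are new.

## 2 Background

In this section we fix the model and the loss. We write $\lesssim$ for inequality up to an absolute constant, and $h^2(P,Q)=\int(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance.

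### 2.1 Copula Trees

A copula tree on a spanning tree $T$ has density
$$\prod_{\{i,j\}\in T}c_{ij}(F_i(x_i),F_j(x_j))\prod_i f_i(x_i).$$
Our procedures use only ranks, so we take the marginals to be uniform. For every pair, adjacent or not, let $I_{ij}=-H(c_{ij})$ be its mutual information. The *loss* of a spanning tree $S$ is
$$\mathrm{Loss}(S)=\sum_{e\in T}I_e-\sum_{e\in S}I_e .$$
This is the Kullback-Leibler divergence from the true law to the best model with structure $S$ [Chow and Liu, 1968]. Throughout, $n\ge3$, and $M\ge4$ is even.

### 2.2 TP2 Chains

**Definition 2.1:** A copula density is TP2 if $c(u,v)c(u',v')\ge c(u,v')c(u',v)$ for all $u<u'$ and $v<v'$ in $(0,1)$. It is RR2 if $c(u,1-v)$ is TP2. We use versions of densities whose sections all integrate to one. ∎

A *TP2 chain* is a Markov chain $X-Y-Z$ of uniform variables for which $c_{XY}$ and $c_{YZ}$ are TP2. In such a chain $c_{XZ}$ is TP2, and $p(y)=P(X>a\mid Y=y)$ is nondecreasing for each $a$ [Karlin, 1968]. Moreover,
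$$C_{XY}(a,b)-C_{XZ}(a,b)=E\big[(p(Y)-p(b))(1_{Y>b}-1_{Z>b})\big],\tag{1}$$
and the integrand is nonnegative. Hence $C_{XZ}\le C_{XY}$, a known fact [Siburg and Strothmann, 2021].

## 3 Copula Entropy Across Families

In this section we bound the entropy gap along a TP2 chain by quantities that involve a single quadrant.

### 3.1 The Resolution of a Copula

Ranks cannot see dependence that is confined to very small scales, so some restriction is necessary (see Section 5).

**Definition 3.1:** For a TP2 copula let $\delta(u)=u-C(u,u)$. The copula has *resolution at most $A$* if
$$\mathrm{Leb}\{u:\delta(u)\le s\}\le As\qquad\text{for all }s>0.$$
For an RR2 copula, first reflect one coordinate. We write $\mathcal T_A$ for the class of copula trees whose edges are each TP2 or RR2 with resolution at most $A$. ∎

Since $\delta(u)\le\min(u,1-u)$, we always have $A\ge2$. If $\delta(u)\ge\kappa\min(u,1-u)$, we may take $A=2/\kappa$. This covers each absolutely continuous Gaussian, Gumbel, Frank, Joe, FGM and positively dependent Clayton copula, because $\delta>0$ on $(0,1)$ and the tail dependence coefficients are below one. It also covers all square-integrable densities:

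**Lemma 3.2:** *A TP2 copula with $\int c^2\le k$ has resolution at most $20k$.*

On a tree we can reflect variables so that all edges are TP2. Our procedures are unchanged by reflections, so we assume this in the proofs. By (1), every pair copula of a model in $\mathcal T_A$ is then TP2 with resolution at most $A$.

### 3.2 One Quadrant Controls the Entropy Gap

Fix a TP2 chain $X-Y-Z$ whose two copulas have resolution at most $A$. Let $(X',Y')$ be a conditionally independent copy of $(X,Y)$ given $Z$, and let $P_y$ be the law of $X$ given $Y=y$. Fix $\eta\in(0,1/4]$ and put $L=\log(1/\eta)$.

We need three lemmas, which are proved in the Appendix together with Lemma 3.2.

**Lemma 3.3:** *We have $I(X;Y)\le\log(4A)$ and*
$$I(X;Y\mid Z)\le(2+6L)\,E\,h^2(P_Y,P_{Y'})+6A\eta .$$

**Lemma 3.4:** *For $y<y'$, let $g$ be the supremum of $(P_{y'}(B)-P_y(B))^2/(P_{y'}(B)+P_y(B))$ over the intervals $B=(0,a]$ and $B=(a,1)$. Then $h^2(P_y,P_{y'})\le2Lg+2\eta$.*

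**Lemma 3.5:** *Let $\nu(b)=P(Y\le b<Y')$. For $s<t$,*
$$P(Y\le s,\ Y'>t)\le\exp\Big(-\frac12\int_s^t\frac{db}{\nu(b)}\Big).$$

For thresholds $(a,b)$ and $s,t\in\{0,1\}$, let $q_{st}(z)=P(1_{X>a}=s,\,1_{Y>b}=t\mid Z=z)$. Set
$$\mu_+=\int q_{00}q_{11}\,dz,\qquad\mu_-=\int q_{01}q_{10}\,dz .$$
With $0/0=0$, define
$$G=\sup_{a,b}\frac{(\mu_+-\mu_-)^2}{\mu_++\mu_-},\qquad\Gamma=\sup_{a,b}\big(C_{XY}(a,b)-C_{XZ}(a,b)\big).$$

**Theorem 3.6:** *For every such chain,*
$$I(X;Y)-I(X;Z)=I(X;Y\mid Z)\lesssim AL^4\big(\min\{G,\Gamma\}+\eta\big).$$

**Proof:** The equality is the chain rule. For the inequality we cut the $Y$ axis into cells that $Z$ cannot resolve, and bound the movement of $P_y$ in each cell.

**The cells.** Let $\delta$ belong to $C_{YZ}$, and let $F(z)=P(Y\le b\mid Z=z)$, which is nonincreasing. Then
$$\nu(b)=\int_0^1F(1-F),\qquad\delta(b)=\int_0^b(1-F)=\int_b^1F .$$
Splitting the first integral at $b$ gives
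$$\delta(b)=F(b)\delta(b)+(1-F(b))\delta(b)\le\nu(b)\le2\delta(b).$$
Also, $\nu$ is 1-Lipschitz because $Y$ and $Y'$ are uniform.

Put $b_0=0$, $v_m=\nu(b_m)+\eta$ and $b_{m+1}=\min\{1,b_m+v_m/8\}$, stopping at $1$. Every cell $J_m=[b_m,b_{m+1}]$ except the last satisfies $\int_{J_m}db/(\nu+\eta)\ge1/9$. The number $N$ of cells therefore satisfies
$$N\le1+9\int_0^1\frac{db}{\delta(b)+\eta}\le1+9\int_0^{1/\eta}\min\{1,A/t\}\,dt\lesssim AL .$$

**One cell.** Let $h_m$ be the Hellinger diameter of $\{P_y:y\in J_m\cap(0,1)\}$. We claim that
$$v_mh_m^2\lesssim L\min\{G,\Gamma\}+\eta.\tag{2}$$
Write $v=v_m$. If $v<4\eta$, this follows from $h_m^2\le2$. Otherwise $\nu(b_m)\ge3v/4$, so $5v/8\le\nu\le9v/8$ on $J_m$. For $y<y'$ in $J_m$ we get
$$P(Y\le y,\,Y'>y')\ge\nu(y)-\frac v8\ge\frac v2,\qquad P(Y>y',\,Z\le y)\ge\delta(y)-\frac v8\ge\frac{3v}{16}.$$

Fix $a$ and take $b=y$. Let $\Delta=p(y')-p(y)$ and $\sigma=P_y(B)+P_{y'}(B)$, where $B$ is $(0,a]$ or $(a,1)$. In both cases $\sigma\ge\Delta$ and $\sigma\ge p(y)(1-p(y))$. By (1),
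$$\Gamma\ge\frac{3v\Delta}{16}\ge\frac{3v\Delta^2}{16\sigma}.$$
Since $p$ is nondecreasing, we also have
$$\mu_+-\mu_-=E[p(Y')-p(Y);\,Y\le y<Y']\ge v\Delta/2,$$
$$\mu_-=E[p(Y)(1-p(Y'));\,Y\le y<Y']\le9v\sigma/8 .$$
The function $d^2/(d+2\mu_-)$ increases in $d\ge0$, so
$$G\ge\frac{(v\Delta/2)^2}{v\Delta/2+9v\sigma/4}\ge\frac{v\Delta^2}{11\sigma}.$$
Thus $g\le11\min\{G,\Gamma\}/v$ in Lemma 3.4. Since $v\le1$, this proves (2).

**Summing.** The interval between $Y$ and $Y'$ meets $J_m$ with probability at most $2\nu(b_m)+2|J_m|\le3v_m$.

Let $K=\lceil18L\rceil$. If the interval meets more than $K+1$ cells, it contains $K$ consecutive cells other than the last. By Lemma 3.5 this has probability at most $2Ne^{-K/18}\le2N\eta$. Otherwise we apply the triangle and Cauchy-Schwarz inequalities to the cells it meets. Altogether,
$$E\,h^2(P_Y,P_{Y'})\le3(K+1)\sum_mv_mh_m^2+4N\eta\lesssim AL^3\big(\min\{G,\Gamma\}+\eta\big).$$
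Lemma 3.3 completes the proof. ∎

## 4 Learning Trees of Unknown Families

We now apply Theorem 3.6 twice. The bound by $\Gamma$ controls the rank correlation trees, and the bound by $G$ leads to the optimal rate. Fix $\alpha\in(0,1)$ and let $\lambda=\log(5n^3M^2/\alpha)$. Note that $\lambda\ge4$.

### 4.1 Structure Learning using Rank Correlations

Let $S_\rho$ and $S_\tau$ be maximum spanning trees for the absolute empirical Spearman and Kendall correlations.

**Theorem 4.1:** *For every model in $\mathcal T_A$, with probability at least $1-\alpha$,*
$$\mathrm{Loss}(S_\rho)\lesssim nA(\log M)^4\Big(\frac\lambda M\Big)^{1/6},\qquad\mathrm{Loss}(S_\tau)\lesssim nA(\log M)^4\Big(\frac\lambda M\Big)^{1/4}.$$

**Proof:** We first bound $\Gamma$ for a TP2 chain.

**Spearman's $\rho_s$.** The function $D=C_{XY}-C_{XZ}$ is nonnegative, vanishes on the boundary of the square, and is 1-Lipschitz in each coordinate. It therefore lies above a pyramid of height $\Gamma$ and base area $2\Gamma^2$. Hence
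$$\rho_s(X,Y)-\rho_s(X,Z)=12\iint D\ge8\Gamma^3 .$$

**Kendall's $\tau$.** Take two independent copies of the chain. Given $Y_1=y<y'=Y_2$ and $Z_1,Z_2$, the mean of $\mathrm{sgn}(X_2-X_1)$ is
$$\iint_{x<x'}\big[c_{XY}(x,y)c_{XY}(x',y')-c_{XY}(x,y')c_{XY}(x',y)\big]\,dx\,dx' .$$
The integrand is nonnegative, and the region $x\le a<x'$ contributes $p(y')-p(y)$. With $\delta$ belonging to $C_{YZ}$, it follows that
$$\begin{aligned}\tau(X,Y)-\tau(X,Z)&=4E[\mathrm{sgn}(X_2-X_1);\,Y_1<Y_2,\,Z_2<Z_1]\\&\ge4E[p(Y_2)-p(Y_1);\,Y_1\le b<Y_2,\,Z_2\le b<Z_1]\\&=4\delta(b)D(a,b).\end{aligned}$$
Since $D(a,b)\le\delta(b)$, the difference is at least $4\Gamma^2$.

**From chains to trees.** Suppose that the $T$-path of $f=\{k,l\}$ runs $k,\dots,i,j,\dots,l$, and let $e=\{i,j\}$. Apply Theorem 3.6 with $\eta=1/M$ to $X_j-X_i-X_k$ and to $X_k-X_j-X_l$, omitting a step if $k=i$ or $l=j$. We obtain $\rho_s(e)\ge\rho_s(f)\ge0$ and
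$$I_e-I_f\lesssim A(\log M)^4\big[(\rho_s(e)-\rho_s(f))^{1/3}+1/M\big].\tag{3}$$

The $T$-paths of any $m$ edges of $S_\rho$ together contain at least $m$ edges. By Hall's theorem there is a bijection $\phi:S_\rho\to T$ with $\phi(f)$ on the path of $f$.

Both empirical correlations have bias $O(1/M)$, and change by $O(1/M)$ when one sample is replaced. By the bounded differences inequality, with probability at least $1-\alpha$ all their errors are $O(\sqrt{\lambda/M})$. Maximality of $S_\rho$ then gives
$$\sum_{f\in S_\rho}\big(\rho_s(\phi(f))-\rho_s(f)\big)\lesssim n\sqrt{\lambda/M}.$$
Now sum (3) and use the concavity of the cube root. For $\tau$ the same argument applies with a square root. ∎

With population correlations, letting $\eta\to0$ in this proof shows that both trees have zero loss, whatever the mix of families.

### 4.2 Reaching the Parametric Rate

Our procedure has two steps. The first compares samples that are neighbors in a conditioning variable. Matched pairs were used to test conditional independence under monotonicity by Hore et al. [2025].

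- **Testing.** For distinct $i,j,k$, sort the samples by $X_k$ and split them into $M/2$ consecutive pairs. For thresholds $(a,b)$, give each sample the type $(1_{X_i>a},1_{X_j>b})$. Let $N_+$ count the pairs with types $\{00,11\}$, and $N_-$ those with types $\{01,10\}$. We say that $k$ *passes* for $\{i,j\}$ if $|\sqrt{N_+}-\sqrt{N_-}|\le12\sqrt\lambda$ for all $(a,b)$. By convention, $i$ and $j$ pass for $\{i,j\}$.

- **Assembling.** For each ordered pair $(k,l)$ of distinct vertices, form the graph that joins $i$ to $j$ unless both $k$ and $l$ pass for $\{i,j\}$. Let $B_{kl}$ be the component of $k$ in this graph. Output a spanning tree $\hat S$ whose edges can be oriented so that the vectors $1_{B_{kl}}\in\mathbf R^n$, together with the all-ones vector, are linearly independent. If there is none, output any tree.

The first step depends only on ranks and involves at most $(M+1)^2$ threshold pairs per triple. The second asks for a common base of a graphic and a linear matroid, which can be found in polynomial time [Edmonds, 1970]. Neither step needs $A$ or the signs of the edges.

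**Theorem 4.2:** *For every model in $\mathcal T_A$, with probability at least $1-\alpha$,*
$$\mathrm{Loss}(\hat S)\lesssim nA(\log M)^4\,\frac\lambda M .$$

The proof uses one lemma for each step. For a triple $i,j,k$, define $\mu_\pm$ as before with $(X,Y,Z)=(X_i,X_j,X_k)$.

**Lemma 4.3:** *With probability at least $1-\alpha$, we have $|\sqrt{N_\pm}-\sqrt{M\mu_\pm}|\le6\sqrt\lambda$ for all triples and all thresholds.*

**Proof:** If $W$ is a sum of independent $[0,1]$-valued variables, Chernoff's bound and the inequality $r\log r-r+1\ge(\sqrt r-1)^2$ give
$$P\big(|\sqrt W-\sqrt{EW}|>\sqrt\lambda\big)\le2e^{-\lambda}.\tag{4}$$

The three variables are independent given the variable at their median vertex in $T$. Conditioning on it shows that $q_{11}$ and $q_{00}$ are monotone in $z$. So are $q_{10}+q_{11}$ and $q_{01}+q_{11}$, and hence every $q_{st}$ has total variation at most $2$. Given the sampled values of $Z$, the mean of $N_+$ is
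$$\sum_{\text{samples}}q_{00}(z)q_{11}(z)-\sum_{\text{pairs }(z,z')}\big(q_{00}(z')-q_{00}(z)\big)\big(q_{11}(z')-q_{11}(z)\big).$$
The pairs span disjoint intervals, so the second sum is at most $2$ in absolute value. The first sum has independent terms and mean $M\mu_+$. Applying (4) to it, and conditionally to $N_+$, bounds the deviation by $2\sqrt\lambda+\sqrt2$. The same holds for $N_-$.

Take a union bound over triples and over thresholds in $\{0,1/M,\dots,1-1/M\}$. Require also that, in each coordinate, each grid interval holds at most $(1+\sqrt\lambda)^2$ samples. The total failure probability is at most $(4n^3M^2+2nM)e^{-\lambda}\le\alpha$.

Rounding $(a,b)$ down to the grid changes $N_\pm$ by at most $2(1+\sqrt\lambda)^2$, and $M\mu_\pm$ by at most $4$. Every deviation is thus at most $(2+\sqrt2)\sqrt\lambda+2\sqrt2+2\le6\sqrt\lambda$. ∎

The second lemma uses only the Markov property and the finiteness of the weights. Bhattacharyya et al. [2021, Section 2.4] suggested looking for a reduction of this kind.

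**Lemma 4.4:** *Suppose that (i) every vertex on the $T$-path of a pair passes for that pair, and (ii) $I(X_i;X_j\mid X_k)\le\varepsilon$ whenever $\{i,j\}\in T$ and $k$ passes for it. Then the assembling step succeeds, and $\mathrm{Loss}(\hat S)\le2(n-1)\varepsilon$.*

**Proof:** **A solution exists.** Root $T$, and let $l$ be the parent of $k$. By (i), both $k$ and $l$ pass for every pair with exactly one end in the subtree of $k$. So $B_{kl}$ contains $k$ and lies within that subtree. These $n-1$ vectors and the all-ones vector form a triangular system, and $T$ is a solution.

**Every solution is good.** Let $\{i,j\}\in T$ and $k\ne l$, with names chosen so that $k$ is on the side of $i$. Then $I_{ij}=I_{kj}+I(X_i;X_j\mid X_k)$ and $I_{kj}\le I_{kl}+I(X_k;X_j\mid X_l)$. Since $X_k$ and $X_j$ are independent given $(X_i,X_l)$, we obtain an instance of the inequality of Ingleton [1971]:
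$$I_{ij}\le I_{kl}+I(X_i;X_j\mid X_k)+I(X_i;X_j\mid X_l).\tag{5}$$

Let $t$ be the $m$-th largest weight in $T$, and suppose that $I_{kl}<t-2\varepsilon$. By (5) and (ii), $k$ and $l$ cannot both pass for any of the $m$ heaviest edges of $T$. So $1_{B_{kl}}$ takes equal values at the two ends of each of these edges.

Such vectors form a space of dimension $n-m$ that contains the all-ones vector. By linear independence, at most $n-m-1$ edges of $\hat S$ have weight below $t-2\varepsilon$. The $m$-th largest weight in $\hat S$ is therefore at least $t-2\varepsilon$. Summing over $m$ gives the bound. ∎

**Proof of Theorem 4.2:** We work on the event of Lemma 4.3. If $k$ separates $i$ from $j$, then $\mu_+=\mu_-$ for all thresholds, so (i) holds.

If $k\notin\{i,j\}$ passes for $\{i,j\}$, then $|\sqrt{\mu_+}-\sqrt{\mu_-}|\le24\sqrt{\lambda/M}$ for all thresholds, so $G\le1152\lambda/M$. When $\{i,j\}\in T$, the triple is a TP2 chain ending at $X_k$, and $G$ is symmetric in $i$ and $j$. Theorem 3.6 with $\eta=1/M$ gives (ii) with $\varepsilon\lesssim A(\log M)^4\lambda/M$. Lemma 4.4 now applies. ∎

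By Lemma 3.3 the loss never exceeds $n\log(4A)$. Taking $\alpha=1/M$ therefore turns Theorems 4.1 and 4.2 into bounds on the expected loss.

## 5 Worst-Case Evaluation

In this section we show that all three exponents are exact. Both constructions use $\lfloor n/3\rfloor$ independent triples, joined to each other and to any remaining variables by independence copulas. Every edge has $\int c^2\le3$, so the models lie in $\mathcal T_{60}$.

**Theorem 5.1:** *For all $M$ above an absolute constant and all $n\ge3$, some model in $\mathcal T_{60}$ has $E\,\mathrm{Loss}(S_\rho)\gtrsim nM^{-1/6}$, and some model in $\mathcal T_{60}$ has $E\,\mathrm{Loss}(S_\tau)\gtrsim nM^{-1/4}$.*

**Proof:** Choose one of the intervals $(0,t/2]$, $(t/2,t]$, $(t,1)$ with probability equal to its length. Draw $X$ and $Y$ independently and uniformly from it. Independently draw $Z$ uniformly from $(0,t]$ in the first two cases, and from $(t,1)$ in the third.

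This is a TP2 chain with block-diagonal densities, and
$$I(X;Y)-t\log2=I(X;Z)=I(Y;Z).$$
A tree has at most two edges in a triple, and edges between triples have weight zero. So each triple whose edge $XY$ is omitted loses at least $t\log2$, and no triple gains.

Take $t=\kappa M^{-1/6}$ for $\rho_s$ and $t=\kappa M^{-1/4}$ for $\tau$, where $\kappa$ is a small constant. The three population correlations are at least $2t(1-t)$. With probability tending to one, their estimates are all positive and at most $2tM$ samples fall in $(0,t]$.

These samples take the lowest ranks in all three coordinates. Their internal order affects an empirical $\rho_s$ by $O(t^3)$ and an empirical $\tau$ by $O(t^2)$. In either case the effect is $O(\kappa^2M^{-1/2})$.

On the remaining $(1-o(1))M$ samples, the three coordinates are independent. Under independence, both rank correlations are asymptotically multiples of the sample mean of $(U-\frac12)(V-\frac12)$, where $U,V$ are the two coordinates rescaled to $(0,1)$ [Hoeffding, 1948]. These products are uncorrelated for the three pairs. The three correlations of the remaining samples, multiplied by $\sqrt M$, therefore converge to independent, identically distributed, nondegenerate normals.

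For small $\kappa$ and large $M$, the edge $XY$ is thus strictly the lightest of its triangle with probability at least $1/4$. In that case it belongs to no maximum spanning tree. ∎

**Theorem 5.2:** *Every learner has expected loss at least $\lfloor n/3\rfloor/(432M)$ on some tree with uniform marginals and FGM edges.*

**Proof:** In each triple pick one pair uniformly at random, and give it the density $1+\theta(1-2u)(1-2v)$ with $\theta^2=1/(2M)$. The third variable is independent of the pair. On $[0,2]$ we have $(c-1)^2/4\le c\log c-c+1\le(c-1)^2$, so the mutual information of the pair lies in $[\theta^2/36,\theta^2/9]$.

Every tree omits some pair of a given triple. If that triple were fully independent, the three omission probabilities would therefore average at least $1/3$. By Pinsker's inequality, planting the dependence changes each by at most $\sqrt{M\theta^2/18}=1/6$. So the planted pair is omitted with probability at least $1/6$, at a cost of at least $1/(72M)$. ∎

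Finally, the resolution condition cannot simply be dropped. Place rescaled copies of the last triple, with $\theta=1$, in $K$ equal diagonal blocks. This is still a TP2 tree, and omitting the planted pair costs at least $1/36$. When $K\gg M^2$, the three rankings coincide with probability close to one, so no rank method can locate that pair.

## 6 Summary and Future Work

We determined what it costs to select a totally positive copula tree without knowing its families. Spearman's $\rho_s$ remains consistent for every mix, but its worst-case loss per edge is $M^{-1/6}$, against $M^{-1/4}$ for Kendall's $\tau$. Other rank statistics attain the parametric rate $1/M$, up to logarithms.

These results concern the structure only, and they assume that the data come from a tree. The slow rates are worst cases, and a fixed parametric family may behave better. We have not optimized the logarithms or the dependence on $A$. Our procedure examines triples and is slower than a maximum spanning tree computation. It remains open whether any score computed from pairs alone attains the rate $1/M$ on $\mathcal T_A$.

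## 7 Appendix

**Proof of Lemma 3.2:** Let $J$ be an interval of length at least $4s$ whose endpoints have $\delta\le s$. Then $P(U\in J,V\in J)\ge|J|-2s\ge|J|/2$, so $\int_{J\times J}c^2\ge1/4$ by Cauchy-Schwarz. At most $4k$ such intervals can have disjoint interiors. A greedy cover of $\{\delta\le s\}$ by intervals of length $4s$ thus uses at most $4k+1\le5k$ of them. ∎

**Proof of Lemma 3.3:** Write $c=c_{XY}$, and let $\delta$ belong to it. If $v\ge u$, integrate $c(u,v)c(u',v')\le c(u,v')c(u',v)$ over $v'\le u<u'$. If $v<u$, integrate the same inequality over $u'\le u<v'$. Either way $c(u,v)\delta(u)\le1$. Hence
$$E\,c(X,Y)^{1/2}\le\int_0^1\delta^{-1/2}\le\int_0^\infty\min\{1,A/t^2\}\,dt=2\sqrt A ,$$
and Jensen's inequality gives the first claim.

For the second claim we truncate a standard bound [Birgé and Massart, 1998]:
$$r\log r-r+1\le(2+\log^+r)(\sqrt r-1)^2 .$$
Let $Q_z$ be the law of $X$ given $Z=z$, and let $r=c(X,Y)/c_{XZ}(X,Z)$ be the density of $P_Y$ with respect to $Q_Z$. For $r>\eta^{-6}$, the left side above is at most $6r^{7/6}\le6\eta r^{4/3}$. Integrating against $Q_Z$ and averaging over $(Y,Z)$ gives
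$$I(X;Y\mid Z)\le(2+6L)\,E\,h^2(P_Y,Q_Z)+6\eta\,E\,r^{1/3}.$$
By Hölder's inequality,
$$E\,r^{1/3}\le(E\,c^{1/2})^{2/3}(E\,c_{XZ}^{-1})^{1/3}\le(4A)^{1/3}\le A .$$
Finally, $Q_Z=E[P_{Y'}\mid Y,Z]$ and $h^2$ is convex, so $E\,h^2(P_Y,Q_Z)\le E\,h^2(P_Y,P_{Y'})$. ∎

**Proof of Lemma 3.4:** This is the threshold argument of Bhatt et al. [2021] and Pensia et al. [2024]. Let $Q=P_y+P_{y'}$ and $\psi=d(P_{y'}-P_y)/dQ\in[-1,1]$. By TP2, $\psi$ is nondecreasing, so $\{\psi>t\}$ and $\{\psi<-t\}$ are admissible intervals up to null sets. For each of them, $g\ge t^2Q(B)$. Therefore
$$h^2(P_y,P_{y'})\le\int\psi^2dQ\le\int_0^12t\min\{2,2g/t^2\}\,dt\le2\eta+2gL,$$
where the last integral is split at $\sqrt\eta$. ∎

**Proof of Lemma 3.5:** The pair $(Y,Y')$ has the symmetric TP2 density
$$\gamma(y,y')=\int c_{YZ}(y,z)c_{YZ}(y',z)\,dz .$$
Let $R(s,t)=P(Y\le s,Y'>t)$, which we may assume is positive, and let $\pi(b)=\int_0^b\gamma(y,b)\,dy$.

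For $b\in(s,t)$, integrate $\gamma(y,b)\gamma(w,y')\ge\gamma(y,y')\gamma(w,b)$ over $y\le s<w\le b<y'$. Adding $R(s,b)\int_0^s\gamma(y,b)\,dy$ to both sides gives
$$\nu(b)\int_0^s\gamma(y,b)\,dy\ge\pi(b)R(s,b).$$
That is, $-\partial_b\log R(s,b)\ge\pi(b)/\nu(b)$ almost everywhere. Hence $R(s,t)\le\exp(-\int_s^t\pi/\nu)$.

The same argument for $(1-Y',1-Y)$ gives $R(s,t)\le\exp(-\int_s^t(1-\pi)/\nu)$. Multiplying the two bounds proves the lemma. ∎
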